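\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Runtime of Exact Max-kernel Search:\\ A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Curtin, Ram and Gray states that their cover tree algorithm FastMKS answers an exact max-kernel query in $O(c^{12}\gamma^2\log n)$ time, where $c$ is the expansion constant and $\gamma$ is the directional concentration constant. We show that this statement is false, so it has no proof at full strength. There are planar datasets with $c=2$ and $\gamma\le3$ on which the algorithm needs $\Omega(\log^2 n)$ kernel evaluations, and others with $c=2$ and $\gamma\le1+\log n$ on which it needs all $n$. We give a short, self-contained proof of the corrected bound $O(c^6\gamma\min\{\log(2\Phi),(4c\log n)^\gamma\})$, where $\Phi$ is the aspect ratio. For polynomial aspect ratio this is stronger than the bound originally claimed. For unrestricted aspect ratio and fixed $c$ and $\gamma$, it is within one factor of $\log n$ of the algorithm's worst case.
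\end{abstract}

\section{Introduction}

\noindent\textbf{Max-kernel search.} Let $S$ be a set of $n$ objects and $\K$ a Mercer kernel. A max-kernel search (MKS) with query $q$ asks for an object of $S$ attaining
\[
\K(q,S)=\max_{r\in S}\K(q,r).
\]
Curtin, Ram and Gray \cite{crg} solve this problem with FastMKS, a branch-and-bound traversal of a cover tree. Their main result \cite[Theorem 5.1]{crg} asserts that a query takes time
\begin{equation}\label{eq:claim}
O(c^{12}\gamma^2\log n)
\end{equation}
on every dataset with expansion constant $c$ and directional concentration constant $\gamma$.

\lead{Contributions.} We do not prove \eqref{eq:claim} in this generality, because it is false. We prove the following instead. Here $\Phi$ is the ratio of the largest to the smallest distance in $S$, and logarithms have base 2.
\begin{itemize}
\item FastMKS takes $O(c^6\gamma\log(2\Phi))$ time. This gives \eqref{eq:claim} whenever $\log\Phi=O(c^6\gamma\log n)$, and the better bound $O(c^6\gamma\log n)$ whenever $\Phi$ is polynomial in $n$ (Theorem~\ref{thm:upper}).
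\item Under the hypotheses of \cite{crg} alone, it takes $O(c^6\gamma(4c\log n)^\gamma)$ time (Theorem~\ref{thm:upper}).
\item The exponent must grow with $\gamma$. For each fixed $k\ge2$, there are planar datasets with $c=2$ and $\gamma\le k+1$ that force $\Omega(\log^k n)$ kernel evaluations on every cover tree. Hence no bound of the form $f(c,\gamma)\log n$ holds (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

The proof in \cite{crg} follows the nearest-neighbor analysis of Beygelzimer, Kakade and Langford \cite{bkl}. Both bound the number of iterations by the depth of the tree times the size of the last candidate set. This overlooks branches that are followed for a long time and then pruned. Elkin and Kurlin \cite{ek22}, who credit the observation to Curtin \cite[Section 5.3]{thesis}, gave examples on which the step fails and noted that it recurs in the analysis of max-kernel search. Their examples refute the step rather than the runtime bound, and for nearest neighbors they recovered logarithmic query time with a modified algorithm \cite{ek23}. We know of no earlier repair or refutation of \eqref{eq:claim}.

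Several of our ingredients are known, although we prove all of them here. Lemmas~\ref{lem:pack} and~\ref{lem:annuli} are versions of the packing and growth arguments of \cite{bkl}; see also \cite{plug,ek23}. Bounding the candidate set through a covered slab is the idea of \cite{crg}. Counting levels by the aspect ratio is standard \cite{kl,ek23}. Our second count of levels is a Ramsey-type induction in the manner of \cite{es}. The lower bound counts the evaluations needed to certify a maximum, as is done in Lipschitz optimization \cite{bcg}. What is new is the second count of levels and the hard dataset.

\lead{This paper.} Sections~\ref{sec:mks} and~\ref{sec:tree} recall the two constants and the index. Section~\ref{sec:algo} describes the algorithm. The upper bound is in Section~\ref{sec:upper} and the counterexample in Section~\ref{sec:lower}; these two sections are independent of each other.

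\section{Max-kernel search}\label{sec:mks}

We identify objects with their images in the Hilbert space $\hilbert$ of the kernel, so that $\K(x,y)=\langle x,y\rangle$ and $d(x,y)=\|x-y\|$. We assume that $S$ consists of $n\ge2$ distinct points and that $q\ne0$. Kernel evaluations and arithmetic operations have unit cost. Write $B(p,\Delta)=\{x\in S: d(p,x)\le\Delta\}$.

\begin{definition}[\cite{kr}]
The \textbf{expansion constant} is the least $c\ge2$ with $|B(p,2\Delta)|\le c\,|B(p,\Delta)|$ for all $p\in S$ and $\Delta>0$.
\end{definition}

\begin{definition}[\cite{crg}]
The \textbf{directional concentration constant} is the least $\gamma$ such that, for all unit vectors $u\in\hilbert$, all $p\in S$ and all $\Delta>0$, the slab $\{x\in S:|\langle u,x-p\rangle|\le\Delta\}$ is covered by at most $\gamma$ closed balls of radius $\Delta$.
\end{definition}

Our results hold whether the centers of these balls are taken from $S$ or from all of $\hilbert$.

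\lead{The deficit.} For a fixed query, put
\[
g(x)=\frac{\K(q,S)-\K(q,x)}{\|q\|}\qquad(x\in S).
\]
Then $g\ge0$, with equality exactly at the maximizers, and $|g(x)-g(y)|\le d(x,y)$ by the Cauchy--Schwarz inequality. Taking the slab in direction $q/\|q\|$ around a maximizer shows that
\begin{equation}\label{eq:cap}
\{x\in S:g(x)\le\Delta\}\text{ is covered by $\gamma$ balls of radius $\Delta$.}
\end{equation}

\section{Indexing with cover trees}\label{sec:tree}

A cover tree \cite{bkl} consists of sets $C_i\subseteq S$, $i\in\mathbb Z$, which equal $\{\mathrm{root}\}$ for all large $i$ and $S$ for all small $i$. They satisfy three conditions:
\begin{itemize}
\item (nesting) $C_i\subseteq C_{i-1}$;
\item (covering) each point of $C_{i-1}$ has a designated parent in $C_i$, at distance at most $2^i$;
\item (separation) distinct points of $C_i$ are more than $2^i$ apart.
\end{itemize}
By separation, each $r\in C_i$ is its own child in $C_{i-1}$, and its other children lie in $C_{i-1}\setminus C_i$. We call these its \emph{new children at level $i$}. Summing the covering distances shows that every point is within $2^{i+1}$ of its ancestor in $C_i$.

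\section{The branch-and-bound algorithm}\label{sec:algo}

FastMKS \cite[Algorithm 1]{crg} starts with $R_i=C_i=\{\mathrm{root}\}$ and descends. At level $i$ it forms the set $Q_i\subseteq C_{i-1}$ of all children of points of $R_i$, evaluates $\K(q,\cdot)$ on $Q_i$, and keeps
\begin{equation}\label{eq:prune}
R_{i-1}=\{r\in Q_i:\K(q,r)\ge\K(q,Q_i)-2^i\|q\|\}
=\Bigl\{r\in Q_i:g(r)\le\min_{Q_i}g+2^i\Bigr\}.
\end{equation}
It returns the best surviving point.

\begin{lemma}\label{lem:algo}
(a) FastMKS returns a maximizer. (b) Every $x\in Q_i$ has $g(x)\le5\cdot2^i$. (c) For every $x\in S$ that is not evaluated, some evaluated point $r$ has $d(r,x)\le g(r)$.
\end{lemma}

\begin{proof}
The ancestor in $C_{i-1}$ of a maximizer has $g\le2^i$, so \eqref{eq:prune} never removes it. This proves (a). It also gives $\min_{Q_i}g\le2^i$, and so $g\le2^{i+1}$ on $R_{i-1}$. Thus $g\le2^{i+2}$ on $R_i$, and passing to a child adds at most $2^i$, which proves (b). If $x$ is not evaluated, one of its ancestors $r\in Q_i$ was evaluated and removed. Then $d(r,x)\le2^i<g(r)$, which proves (c).
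\end{proof}

\lead{Active levels.} Call level $i$ \emph{active} if a point of $R_i$ has a new child at level $i$, and let $L$ be the set of active levels. The explicit tree stores each point's new children by decreasing level, so the other levels can be skipped. Indeed, until the next active level no candidate is added and the best value $\kappa$ does not change. A candidate $r$ therefore survives to $R_j$ exactly when $\K(q,r)\ge\kappa-2^{j+1}\|q\|$. One scan, testing each candidate at the level of its next new child, finds the next active level or shows that there is none. A second scan prunes. The total time is therefore
\begin{equation}\label{eq:time}
O\Bigl(\sum_{i\in L}|Q_i|\Bigr).
\end{equation}

\section{Runtime analysis}\label{sec:upper}

We need two consequences of bounded expansion. The bound in terms of $\Phi$ uses only the first.

\begin{lemma}\label{lem:pack}
If all distances between distinct points of $X\subseteq S$ lie in $(\delta,20\delta]$, then $|X|\le c^6$.
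\end{lemma}

\begin{proof}
The balls $B(x,\delta/2)$, $x\in X$, are disjoint. Let $B(y,\delta/2)$ be one with the fewest points. All of them lie in $B(y,32\delta)$, which has at most $c^6|B(y,\delta/2)|$ points.
\end{proof}

\begin{lemma}\label{lem:annuli}
For each $p\in S$, at most $M=4c\log n$ of the annuli $A_j(p)=\{x\in S:2^{j-1}<d(p,x)\le2^j\}$, $j\in\mathbb Z$, are nonempty.
\end{lemma}

\begin{proof}
Let $y\in A_j(p)$ and $\rho=d(p,y)$. The balls $B(p,\rho/4)$ and $B(y,2\rho/3)$ are disjoint subsets of $B(p,2\rho)$, and doubling the radius of the second makes it contain the first. Hence
\[
|B(p,2^{j+1})|\ge(1+1/c)\,|B(p,\rho/4)|\ge2^{1/c}\,|B(p,2^{j-3})|.
\]
If $m$ nonempty annuli have indices congruent modulo 4, chaining these inequalities gives $n\ge2^{m/c}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every Mercer kernel, every cover tree on $S$ and every query, FastMKS takes time
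\[
O\bigl(c^6\gamma\,\min\{\log(2\Phi),\ (4c\log n)^\gamma\}\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:algo}(b) and \eqref{eq:cap}, the set $Q_i$ is covered by $\gamma$ balls of radius $5\cdot2^i$. Its points are more than $2^{i-1}$ apart, so Lemma~\ref{lem:pack} gives $|Q_i|\le c^6\gamma$. By \eqref{eq:time}, it remains to count the active levels. For each $i\in L$, fix a new child $x_i\in Q_i\setminus C_i$.

\emph{First count.} The distance from $x_i$ to its parent lies in $(2^{i-1},2^i]$. Hence $|L|\le2+\log\Phi$, which proves the first bound.

\emph{Second count.} The points $x_i$ are distinct, and $d(x_i,x_{i'})>2^{i-1}$ for $i<i'$. Call a nonempty set $J\subseteq L$ \emph{scattered} if the points $x_i$, $i\in J$, are pairwise more than $10\cdot2^{\max J}$ apart. These points all have $g\le5\cdot2^{\max J}$, so by \eqref{eq:cap} a scattered set has at most $\gamma$ elements. It therefore suffices to prove the following by induction on $k$:
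\begin{center}
if $L'\subseteq L$ has no scattered subset of size $k+1$, then $|L'|\le9M^k-9$.
\end{center}
Singletons are scattered, which settles $k=0$. For $k\ge1$ and $L'\neq\emptyset$, let $a=\min L'$. Group the other levels $i\in L'$ by the annulus $A_j(x_a)$ that contains $x_i$. By Lemma~\ref{lem:annuli} there are at most $M$ groups.

Consider group $j$. The annulus has diameter at most $2^{j+1}$, so at most one member has $i\ge j+2$. Thus all but at most seven members have $i\le j-5$. The points of these members are more than $2^{j-1}>10\cdot2^{j-5}$ from $x_a$, so a scattered set of such members stays scattered when $a$ is added. They therefore contain no scattered set of size $k$. By induction, and since $M\ge8$,
\[
|L'|\le1+M\bigl(7+9M^{k-1}-9\bigr)\le9M^k-9.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The first bound uses neither a depth bound nor a degree bound for the tree. It pays once for the size of the candidate set, where \eqref{eq:claim} pays for its square.

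\section{A hard dataset}\label{sec:lower}

In this section $\hilbert=\Real^2$, the kernel is the ordinary inner product, and $q=(0,1)$. The task is to find the highest point.

\begin{theorem}\label{thm:lower}
For all integers $2\le k\le h$ there is a set $S\subset\Real^2$ of $n=2^h$ points with $c=2$ and $\gamma\le k+1$ such that, on every cover tree, FastMKS evaluates $\K(q,\cdot)$ at no fewer than $\sum_{j=0}^k\binom hj$ distinct points.
\end{theorem}

For $k=2$ this is $\Omega(\log^2n)$ evaluations, where \eqref{eq:claim} allows $O(\log n)$. For $k=h$ it is $n$ evaluations, where \eqref{eq:claim} allows $O(\log^3n)$.

We build $S$ by repeatedly splitting a point into two very close points. The splits follow a complete binary tree, which keeps $c$ small. At any time at most $k$ points lie on the horizontal axis, which keeps $\gamma$ small. Over the whole construction, however, many points take a turn on the axis, and the algorithm has to inspect each of them.

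\begin{proof}
\emph{Good configurations.} Points are indexed by binary words of length at most $h$. The \emph{label} of a word is its prefix ending at the $k$th one, or the whole word if it has fewer than $k$ ones. The words of length $h$ carry exactly $\sum_{j=0}^k\binom hj$ labels, one for each set of at most $k$ positions.

Let $t(x)$ be the distance from $x$ to the horizontal axis. The \emph{width} of a finite planar set is the least width of a closed strip containing it. It depends continuously on the points and vanishes exactly when they are collinear.

A \emph{configuration} assigns distinct points $x_w$, on or below the axis, to a set of words none of which is a prefix of another. It is \emph{good} if:
\begin{itemize}
\item[(P1)] any $k+1$ of its points have positive width;
\item[(P2)] any $k+2$ of its points have width more than twice the smallest distance among them;
\item[(P3)] $d(x_u,x_z)>2\,d(x_u,x_v)$ whenever $u,v,z$ are distinct and $u$ shares a longer prefix with $v$ than with $z$;
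\item[(P4)] $d(x_u,x_v)>t(x_u)$ whenever $u$ and $v$ have different labels.
\end{itemize}
These are finitely many strict inequalities between continuous functions, so they survive sufficiently small movements of the points.

\medskip
\emph{Construction.} Start with the empty word, unfinished and placed at the origin. This configuration is good. While unfinished words remain, take the unfinished word $w$ with the most ones and do the following.
\begin{itemize}
\item If $w$ has length $h$, lower $x_w$ by a positive amount small enough to keep the configuration good, and declare $w$ finished.
\item Otherwise replace $w$ by the unfinished words $w0$ and $w1$. Place $w0$ at $x=x_w$, and place $w1$ at a point $x'\ne x$ very close to $x$. Take $x'$ on the axis if $w1$ has fewer than $k$ ones, and strictly below the axis otherwise. Keep $x'$ off the vertical line through $x$, and off every line through two existing points other than the axis.
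\end{itemize}
Two invariants follow by induction. First, a point lies on the axis exactly when its word is unfinished and has fewer than $k$ ones. In particular, $x$ is on the axis whenever $x'$ has to be. Since only finitely many lines are excluded, admissible points $x'$ exist arbitrarily close to $x$. Second, the unfinished words have pairwise different numbers of ones, because $w0$ inherits the count of $w$ and $w1$ exceeds all the others. Together the invariants show that the axis never holds more than $k$ points.

We check that a split preserves goodness when $x'$ is close enough to $x$. Apart from the axis, a line through $x'$ contains at most $2\le k$ points, so (P1) holds.

Consider next an instance of (P2)--(P4) involving at most one of $w0,w1$. Any other current word $v$ shares the same prefix with $w0$ and $w1$ as with $w$. Moreover, if $v$ has the same label as $w$, then this label has $k$ ones and is also the label of $w0$ and $w1$. So the instance either is an old instance, or tends to one as $x'\to x$. It therefore holds for $x'$ close to $x$.

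There remain the instances involving both $w0$ and $w1$.
\begin{itemize}
\item In (P2), the set contains $k+1$ old points. By (P1) its width stays bounded away from zero, while its smallest distance tends to zero.
\item In (P3), we must have $\{u,v\}=\{w0,w1\}$. The right side tends to zero and the left side has a positive limit.
\item In (P4), the labels of $w0$ and $w1$ differ only if $w$ has fewer than $k$ ones, and then $x$ is on the axis. So $t(x)=0<d(x,x')$. Also $t(x')<d(x,x')$, because $x'$ is not vertically below $x$.
\end{itemize}
The process thus ends with a good configuration $S=\{x_w:w\in\{0,1\}^h\}$.

\medskip
\emph{The expansion constant.} Suppose that $B(x_u,2\Delta)$ contains a point other than $x_u$, since otherwise there is nothing to check. Choose $x_z$ in this ball so that the common prefix of $u$ and $z$ has the least possible length $m<h$. Then $|B(x_u,2\Delta)|\le2^{h-m}$. By (P3), all $2^{h-m-1}$ words that share their first $m+1$ bits with $u$ give points of $B(x_u,\Delta)$. Hence $c=2$.

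\medskip
\emph{The directional concentration constant.} In any slab of half-width $\Delta$, choose a maximal set of points of $S$ with pairwise distances greater than $\Delta$. It has width at most $2\Delta$, so by (P2) it has at most $k+1$ points. By maximality, the balls of radius $\Delta$ around these points cover the slab. Hence $\gamma\le k+1$.

\medskip
\emph{The number of evaluations.} All points lie below the axis, so $g(r)\le t(r)$ for $r\in S$. If a point $x$ is not evaluated, Lemma~\ref{lem:algo}(c) gives an evaluated point $r$ with $d(r,x)\le t(r)$. By (P4), the words of $r$ and $x$ have the same label. So every label occurs among the evaluated points.
\end{proof}

\noindent\textbf{Remark.} The only property of FastMKS used here is Lemma~\ref{lem:algo}(c). The lower bound therefore applies to every algorithm that dismisses an unevaluated point $x$ only when $\K(q,r)+\|q\|\,d(r,x)\le\K(q,S)$ for some evaluated $r$. A different traversal order does not restore \eqref{eq:claim}, and neither do the different base and the cached distances of \cite[Appendix E]{crg}. Nor does it help to bound the expansion constant of $S\cup\{q\}$, as is done for nearest neighbors \cite{bkl,ek23}. Translating $S$ preserves $c$, $\gamma$, distances and deficits, so we can arrange that $q\in S$.

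\section{Conclusion}

Bounded expansion and bounded directional concentration limit the work of FastMKS at each level, but they do not limit the number of active levels to $O(\log n)$. With $c=2$ and $\gamma$ at most a fixed integer $\gamma_0\ge3$, the worst-case query time lies between $\Omega(\log^{\gamma_0-1}n)$ and $O(\log^{\gamma_0}n)$. A polynomial aspect ratio restores logarithmic time, with the factor $c^6\gamma$ in place of $c^{12}\gamma^2$.

The lower bound concerns pruning by balls, not all algorithms: in the plane, binary search on the convex hull takes $O(\log n)$ time. We do not settle whether a different kind of index attains \eqref{eq:claim} for all kernels with near-linear preprocessing.

\end{document}
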